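# Nearly Dimension-Free Estimation of Local Low-Rank Hawkes Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fitting a local low-rank Hawkes process means minimizing a negative log-likelihood plus nuclear norms over nonnegative matrices. The $O(LD^2/k)$ guarantee of Shang and Sun covers only a penalized surrogate of this problem. It assumes a Lipschitz gradient, which the likelihood lacks, and its constant grows with the penalty. Known first-order guarantees for the estimator itself contain a polynomial factor in the matrix dimension. We prove an $O(1/k)$ rate for every penalty, including the exact problem, with no smoothness or boundedness assumption. For the exact problem, the dimension enters only through a squared logarithm and the output is exactly nonnegative. The result extends to smooth convex minimization over doubly nonnegative matrices. A randomized variant uses $r$ vectors per iteration in place of an eigendecomposition and has error $\tilde O(1/k+1/\sqrt{rk})$. A rank lower bound shows that the second term is optimal for the general problem class, up to logarithmic factors.**

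***Index Terms*—Hawkes Process; Nuclear Norm; Doubly Nonnegative Programming; Convergence Rate**

## I. Introduction

Low-rank Hawkes models describe recurrent interactions between $m$ users and $n$ items through a matrix of base intensities and a matrix of excitation coefficients [2]. Shang and Sun [1] mix $q$ such models by kernel smoothing. Their estimator $X^*$ minimizes the negative log-likelihood plus $h(X)=\lambda\|H\|_*+\beta\|A\|_*$ over pairs $X=(H,A)$ of nonnegative $m\times qn$ matrices.

The constraint acts on entries, whereas the regularizer acts on singular values. To separate them, [1] introduces a copy $Z$ of $X$ and a penalty $\rho\|X-Z\|_F^2$. Theorem 1 of [1] bounds the error in this surrogate by $5LD_{\max}^2/(k+1)$ after $k$ iterations. Here $L$ is a Lipschitz constant of the gradient and $D_{\max}$ is the diameter of the domain.

However, neither constant is finite for the Hawkes objective. Even if they are granted, $L\ge2\rho$, and the bias of the surrogate is bounded only by $d\bar\lambda^2/(4\rho)$, where $d=\min(m,qn)$ and $\bar\lambda^2=\lambda^2+\beta^2$. The best choice of $\rho$ gives a bound of order $\sqrt{d/k}$ for the estimator. Proximal methods with full singular value decompositions improve this to $\sqrt d/k$, but keep the dimension factor.

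In this paper, we remove the smoothness assumption, the bounded domain, the growth in $\rho$ and the factor $\sqrt d$. The table compares guarantees for the estimator. The parameter $\chi$, defined in eq. (3), compares the linear part of the likelihood with the regularizer, and is bounded independently of $m,n,q$. The notation $\tilde O$ hides logarithmic factors.

| Method | Spectral work per iteration | Error bound |
|---|---|---|
| [1], best $\rho$, smoothness granted | leading singular vectors | $O(\bar\lambda D_{\max}\sqrt{d/k})$ |
| Smoothing or primal-dual [4], [5] | full decomposition | $O(\bar\lambda\lVert X^*\rVert_F\sqrt d/k)$ |
| Theorem 3 | logarithmically many vectors | $\tilde O((1+\chi)h(X^*)/\sqrt k)$ |
| Theorem 1 | full decomposition | $\tilde O((1+\chi)h(X^*)/k)$ |

If both optimal matrices have rank at most $s$, then $h(X^*)\le\bar\lambda\sqrt s\,\|X^*\|_F$. Thus $\sqrt d$ is replaced by $(1+\chi)\sqrt s$ times logarithms. Euclidean bounds can still be smaller when $\chi$ is very large, or when $\rho$ is fixed and very high accuracy is required for the surrogate.

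Our method corrects all negative entries with one rank-one matrix $vv^\top$. The same vector $v$ sets the scale at which each constraint is smoothed. A bias in the update pays for the growth of $v$.

## II. Related Work

The penalty formulation is due to Du et al. [2]. He et al. [3] stress that Poisson and Hawkes likelihoods lack a Lipschitz gradient, and obtain an $O(1/k)$ rate with Mirror Prox. They require a proximal map for the regularizer and nonnegativity together, and use the penalized surrogate for the low-rank Hawkes model. Their constant also involves the reciprocal optimal intensities. Alternatively, one can treat the constrained likelihood by its proximal map and apply smoothing [4] or a primal-dual method [5]. This gives the second row of the table, which is the best first-order guarantee for the estimator that we know.

Conditional gradient methods handle a nonsmooth term or additional constraints at rate $O(1/\sqrt k)$ [6]–[8]. Their constants involve Euclidean Lipschitz constants, Euclidean norms of multipliers, or a barrier parameter. All of these can grow polynomially with the dimension here. Garber's recent accelerated and linearly convergent methods [9], [10] concern smooth objectives over the spectrahedron or the nuclear-norm ball, without entrywise constraints.

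The closest technique is area convexity [11], in which the primal iterate determines the geometry of the multipliers. Jambulapati and Tian [12] extend it to box-spectraplex games, with a rate proportional to $\|\sum_i|A_i|\|$ for constraint matrices $A_i$. With one constraint for each entry, this quantity is of the order of the dimension.

We borrow several ideas. The three-sequence averaging scheme is that of [1], [13]. Matrix exponential updates and their Gaussian sketches come from [14], [15]. Creating negative regret by monotone changes to a regularizer, or by linear biases, appears in [16], [17]. Our contribution is the adaptive rank-one smoothing and its coupling with a bias on the running maximum of the diagonal.

## III. Model

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. Scalar functions of vectors act coordinatewise. We work in exact real arithmetic.

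### A. Background on Local Low-Rank Hawkes Processes

Let $\gamma^1_{ui},\dots,\gamma^q_{ui}\ge0$ be the normalized kernel weights of the pair $(u,i)$. Its intensity at time $t\in[0,T]$ is

$$\sum_{j=1}^q\gamma^j_{ui}\Big(H^j_{ui}+A^j_{ui}\sum_{t'<t}e^{-(t-t')/\sigma}\Big),$$

where $t'$ runs over the events of that pair. Put $H=[H^1,\dots,H^q]$ and $A=[A^1,\dots,A^q]$. The negative log-likelihood, averaged over the set $\mathcal O$ of observed sequences, has the form

$$\mathcal L(X)=\langle\Psi,X\rangle-\frac1{|\mathcal O|}\sum_{e}\log\langle\Phi_e,X\rangle. \tag{1}$$

The sum runs over events. Both $\Psi=(\Psi_H,\Psi_A)$ and $\Phi_e\ne0$ are nonnegative.

### B. Objective Function

For $\lambda,\beta>0$ and $\rho\in(0,\infty]$, we minimize

$$F_\rho(X,Z)=\mathcal L(X)+h(Z)+\rho\|X-Z\|_F^2\qquad\text{s.t. } X\ge0. \tag{2}$$

Finite $\rho$ gives the surrogate of [1]. The value $\rho=\infty$ imposes $Z=X$ and gives the estimator. A minimizer exists because the objective is lower semicontinuous and coercive.

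Let $\theta>0$ be the average number of events per sequence, and define

$$\chi=\max\{\|\Psi_H\|/\lambda,\ \|\Psi_A\|/\beta\}. \tag{3}$$

The entries of $\Psi_H$ sum to $T$, and those of $\Psi_A$ sum to at most $\sigma\theta$. Hence $\chi\le\max\{T/\lambda,\sigma\theta/\beta\}$.

### C. Semidefinite Form

We solve a more general problem over symmetric $N\times N$ matrices. Let $\mathcal E\subseteq[N]^2$ be symmetric, let $\tau\in(0,\infty]$, and put $\mathcal D=\{W\succeq0:\operatorname{tr}W\le\tau\}$. Consider

$$\min\ P(W)=f(W)+\ell(W)+\phi(W)\qquad\text{s.t. } W\in\mathcal D,\quad W\ge0\text{ on }\mathcal E, \tag{4}$$

under the following assumptions.

- $\ell(W)=-\sum_ew_e\log\langle B_e,W\rangle$, where $w_e>0$ and each $B_e\neq0$ is symmetric, nonnegative and supported on $\mathcal E$. We set $\theta=\sum_ew_e$. The sum may be empty.
- On $\mathcal D$, the function $f$ is convex, $\|\nabla f\|\le G$ for some $G>0$, and $\nabla f$ is $L$-Lipschitz in Frobenius norm. If $\tau=\infty$, we require $L=0$ and read $L\tau$ as $0$.
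- On $\mathcal D$, the function $\phi$ is convex and $G$-Lipschitz in nuclear norm.
- There is a minimizer $W^*$, with value $P^*$. We know $0<R_0\le R_1$ such that $\theta/G\le R_0\le\tau$ and $\operatorname{tr}W^*\le R_1$.

Put $R=\max\{R_0,\operatorname{tr}W^*\}$. The algorithm does not need $R$.

To express eq. (2) in this form, take $N=2(m+qn)$ and $\tau=\infty$. Let $W^H,W^A$ be the two diagonal blocks of $W$ of order $m+qn$, and let $W^H_{12},W^A_{12}$ be their upper right $m\times qn$ corners. Define

$$X(W)=(2W^H_{12}/\lambda,\ 2W^A_{12}/\beta).$$

Let $\mathcal E$ consist of these corners and their transposes. Then $\mathcal L(X(W))=f(W)+\ell(W)$, where $w_e=1/|\mathcal O|$ and $f(W)=\langle C,W\rangle$ with $\|C\|=\chi$.

For $s\ge0$, let $\eta_c(s)=\min_{z\ge0}\{z+c(s-z)^2\}$, with $\eta_\infty(s)=s$. This Huber function is convex, nondecreasing and $1$-Lipschitz. Set

$$\phi(W)=\operatorname{tr}\eta_{\rho/\lambda^2}(W^H)+\operatorname{tr}\eta_{\rho/\beta^2}(W^A),$$

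which is convex and $1$-Lipschitz in nuclear norm.

The minimum of eq. (2) over $Z$ is attained by thresholding singular values. It equals $\mathcal L(X)$ plus the sums of $\eta_{\rho/\lambda^2}$ and $\eta_{\rho/\beta^2}$ over the singular values of $\lambda H$ and $\beta A$, respectively. Negating the off-diagonal blocks of $W^H\succeq0$ preserves semidefiniteness, so

$$W^H\succeq\begin{pmatrix}0&\lambda H\\ \lambda H^\top&0\end{pmatrix},\qquad (H,A)=X(W).$$

By Weyl's inequality, the ordered eigenvalues of $W^H$ dominate the singular values of $\lambda H$. The same holds for $W^A$ and $\beta A$. Therefore

$$\min_ZF_\rho(X(W),Z)\le P(W). \tag{5}$$

Conversely, given a singular value decomposition $\lambda H=U\Sigma V^\top$, take $W^H=\frac12\binom UV\Sigma\binom UV^\top$, and define $W^A$ likewise. The resulting block diagonal $W$ gives equality in eq. (5) and has trace $h(X)$. Thus $P^*=F_\rho^*$, and we may take $\operatorname{tr}W^*=h(X^*)$.

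Finally, we use optimality under scaling, as in [3]. Differentiating $\min_ZF_\rho(sX^*,Z)$ at $s=1$ gives

$$\langle\Psi,X^*\rangle+\sum_js_j\eta'(s_j)=\theta,$$

where the $s_j$ are the nonzero singular values of $\lambda H^*$ and $\beta A^*$, each with its own Huber function. We have $s-1/(4c)\le s\eta_c'(s)\le s$ and $0\le\langle\Psi,X^*\rangle\le\chi h(X^*)$. Hence the choices

$$G=1+\chi,\qquad R_0=\theta/G,\qquad R_1=\theta+d\bar\lambda^2/(4\rho) \tag{6}$$

satisfy $R_0\le h(X^*)\le R_1$. In particular, $R=h(X^*)$.

## IV. Parameter Estimation

We first define the smoothed function, then the algorithm, and then prove its rate. A tolerance $\zeta\in[0,1/2]$ is included for use in Section V. Algorithm 1 has $\zeta=0$. Set

$$\begin{aligned}
p&=14+\big\lceil\log_2\big(N(1+L\tau/G)R_1/R_0\big)\big\rceil, & \nu&=\sqrt{R_0/N},\\
\mu&=k\max\{2p,\ 2^{10}\zeta\sqrt{pk}\}, & K&=2^{12}G\mu+4L\tau.
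\end{aligned} \tag{7}$$

### A. Smoothed Function

A *state* is a triple $(a,M,v)$ with $a\ge1$, $M/a\in\mathcal D$ and $v\ge\nu\mathbf 1$. The matrix $M$ will be a weighted sum of iterates, with total weight $a$. The *output* of the state is

$$\widehat W=\frac{M+4\mu vv^\top}{a+4\mu\|v\|^2/\tau}. \tag{8}$$

For a symmetric matrix $\omega>0$, let $z_{ij}=\max\{0,-M_{ij}/\omega_{ij}\}$ and define

$$\Gamma(a,M,\omega)=a\,\ell\Big(\frac{M+4\omega}a\Big)+G\sum_{(i,j)\in\mathcal E}\omega_{ij}\Big(\frac{z_{ij}^p}{p-1}-2^{-p}\Big). \tag{9}$$

We call $(M,\omega)$ *admissible* if $M+3\omega\ge0$ on $\mathcal E$. On this set, $\Gamma$ is finite and convex in $M$. At a state we always take $\omega=\mu vv^\top$.

Put $Q=a\sum_ew_eB_e/\langle B_e,M+4\omega\rangle$. The matrices $\Lambda=-\nabla_M\Gamma$ and $\Pi=-\nabla_\omega\Gamma$ vanish outside $\mathcal E$. On $\mathcal E$ they are

$$\Lambda_{ij}=Q_{ij}+\frac{Gp}{p-1}z_{ij}^{p-1},\qquad \Pi_{ij}=4Q_{ij}+G(z_{ij}^p+2^{-p}). \tag{10}$$

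Since $z^{p-1}\le2(z^p+2^{-p})$, we have $0\le\Lambda\le3\Pi$.

An admissible state is *balanced* if $\Pi v\le256Gv$. The Schur test then gives $\|\Pi\|\le256G$. In particular, $z_{ij}^p\le256$, so $z_{ij}\le2$ on $\mathcal E$.

### B. Balancing and Gradient Update

The routine $\operatorname{Balance}(a,M,v)$ uses the scores

$$\psi_i=\frac{(\Pi v)_i}{128Gv_i}\Big(\frac\nu{v_i}\Big)^{1/p},\qquad \psi=\max_i\psi_i.$$

Let $\alpha=2^{1/p}$. While $\psi>1$, it multiplies by $\alpha$ every $v_i$ with $\psi_i\ge\psi/\alpha^2$ and recomputes the scores. We call this one *pass*. It then returns $v$.

For the gradient update, let

$$\mathrm{KL}(W\|W')=\operatorname{tr}(W\log W-W\log W'-W+W').$$

The algorithm keeps the running maximum $x_t$ of the diagonals of its iterates. With $y_t=\log(x_t/\nu^2)$ and $y_{-1}=0$, define

$$\Theta_t(W)=\sum_{s=1}^ts\big(\langle C_s,W\rangle+\phi(W)\big)+K\,\mathrm{KL}(W\|\nu^2I)+K\langle y_{t-1},\operatorname{diag}W\rangle. \tag{11}$$

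The last term is the bias that pays for the growth of $x_t$.

> **Algorithm 1: Balanced Primal Averaging**
>
> **Input:** problem (4); $G,L,R_0,R_1$; number of iterations $k$.
>
> **Output:** the matrix $\widehat W$ of eq. (8) at $(a_k,M_k,v_k)$.
>
> Set $a_0=1$, $M_0=0$, $W_0=U_0=\nu^2I$, $x_0=\nu^2\mathbf1$ and $v_0=\operatorname{Balance}(1,0,\nu\mathbf1)$.
>
> **for** $t=1,\dots,k$ **do**
> 1. Set $a_t=a_{t-1}+t$ and $Y_t=M_{t-1}+tU_{t-1}$.
> 2. Set $\Lambda_t=\Lambda(a_t,Y_t,\mu v_{t-1}v_{t-1}^\top)$ and $C_t=\nabla f(Y_t/a_t)-\Lambda_t$.
> 3. Set $W_t=\arg\min_{W\in\mathcal D}\Theta_t(W)$ and $U_t=W_t$.
> 4. Set $M_t=M_{t-1}+tU_t$ and $x_t=\max\{x_{t-1},\operatorname{diag}U_t\}$.
> 5. Set $v_t'=\max\{v_{t-1},\sqrt{x_t}\}$ and $v_t=\operatorname{Balance}(a_t,M_t,v_t')$.
>
> **end**

Step 3 involves no entrywise constraint. Let

$$S_t=-K^{-1}\sum_{s\le t}sC_s-\operatorname{Diag}(y_{t-1}). \tag{12}$$

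If $\phi=0$, then $W_t$ is $\nu^2\exp(S_t)$, scaled down to trace $\tau$ if necessary. In the Hawkes problem, $S_t$ is block diagonal and $W_t$ has the same eigenvectors in each block. Each eigenvalue is a fixed monotone function, depending on $t$ and the block, of the corresponding eigenvalue of $S_t$. Step 3 therefore takes one eigendecomposition. With $n_{\rm ev}$ events, a pass takes $O(mnq+qn_{\rm ev})$ operations.

### C. Convergence Analysis

Our main result is the following.

**Theorem 1.** *Let $\rho\in(0,\infty]$ and $k\ge1$. Run Algorithm 1 on the Hawkes problem with the parameters in eq. (6). Put $X^k=X(\widehat W)$, and let $Z^k$ minimize $F_\rho(X^k,\cdot)$. Then $X^k\ge0$ and*

$$F_\rho(X^k,Z^k)-F^*_\rho\le\frac{10^5(1+\chi)\,h(X^*)\,p^2}{k}.$$

*For $\rho=\infty$, we have $h(X^*)\le\theta$ and $p=14+\lceil\log_2(2(m+qn)(1+\chi))\rceil$.*

By eqs. (5) and (6), this is the case $L=0$ of the next theorem. We have not optimized numerical constants.

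**Theorem 2.** *For problem (4), Algorithm 1 returns a feasible $\widehat W$ with*

$$P(\widehat W)-P^*\le\frac{10^5GRp^2}k+\frac{40L\tau Rp}{k^2}.$$

*Each call to* Balance *makes $O(p^2(p+\log k))$ passes.*

The proof uses the potential

$$\mathcal V(a,M,v)=a(f+\phi)(M/a)+\Gamma(a,M,\mu vv^\top)+25G\mu\|v\|^2-aP^*.$$

**Lemma 1.** *The output of an admissible state is feasible, and*

$$a\big(P(\widehat W)-P^*\big)+4G\mu\|v\|^2\le\mathcal V.$$

*Proof.* Feasibility follows from eq. (8) and admissibility. Let $E=4\mu vv^\top/a$, so that $\widehat W=(M/a+E)/(1+\operatorname{tr}E/\tau)$. Then $\|\widehat W-M/a\|_*\le2\operatorname{tr}E$. Passing from $M/a$ to $\widehat W$ therefore increases $f+\phi$ by at most $4G\operatorname{tr}E$. Also,

$$\ell(\widehat W)-\ell(M/a+E)=\theta\log(1+\operatorname{tr}E/\tau)\le G\operatorname{tr}E.$$

Multiplied by $a$, these two errors total at most $20G\mu\|v\|^2$. The second term of eq. (9) is at least $-G2^{-p}\mu N\|v\|^2\ge-G\mu\|v\|^2$. The claim follows. □

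**Lemma 2.** *A pass from an admissible state preserves admissibility, does not increase $\mathcal V$, and multiplies $\psi$ by at most $2^{-1/p^2}$. If the returned vector satisfies $v\le2^p\nu\mathbf1$, the returned state is balanced.*

*Proof.* Let $v'=v+\xi$ be the new vector. Increasing $\omega$ preserves admissibility and does not increase $\Pi$. Hence each $(\Pi v)_i$ grows by a factor of at most $\alpha$. A raised coordinate has new score at most $\alpha^{-1/p}\psi_i$. Any other coordinate has new score at most $\alpha\psi_i<\psi/\alpha$. This proves the contraction.

On the segment from $\omega$ to $\omega'=\mu v'v'^\top\le\alpha^2\omega$, each $z_{ij}^p$ falls by a factor of at most $4$. Each entry of $M+4\omega$ on $\mathcal E$ grows by a factor of at most $4$, because $M+4\omega\ge\omega$ there. Thus $\Pi$ stays above a quarter of its initial value. A raised coordinate satisfies $(\Pi v)_i\ge128Gv_i/\alpha^2$, so $\Gamma$ decreases by at least

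$$\tfrac14\langle\Pi,\omega'-\omega\rangle\ge\tfrac\mu2\,\xi^\top\Pi v\ge\frac{64G\mu}{\alpha^2(1+\alpha)}\big(\|v'\|^2-\|v\|^2\big).$$

The coefficient is at least $25G\mu$, so $\mathcal V$ does not increase. The last claim follows from $\psi\le1$. □

The remaining lemmas also cover an inexact step 3. When $\tau=\infty$ and $\phi=0$, we allow any $U_t\succeq0$ such that

$$|(U_t-W_t)_{ij}|\le\zeta u_{t,i}u_{t,j}\quad\text{for all }i,j,\qquad u_{t,i}=\max\{\sqrt{(W_t)_{ii}},\nu\}. \tag{13}$$

Considering separately whether $(W_t)_{ii}\ge\nu^2$, and using $\zeta\le1/2$, we obtain

$$u_{t,i}^2\le2x_{t,i},\qquad\text{and}\qquad x_{t,i}\le2(W_t)_{ii}\ \text{ whenever }x_{t,i}>x_{t-1,i}. \tag{14}$$

Let $b_{t,i}$ be the norm of row $i$ of $W_t^{1/2}-W_{t-1}^{1/2}$.

**Lemma 3.** *Suppose $(a_{t-1},M_{t-1},v_{t-1})$ is balanced. Then $\|C_t\|\le2^{11}G$ and $(a_t,M_t,v_t')$ is admissible. If eq. (13) holds at $t-1$ and $t$, the potential increases between these states by at most*

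$$\begin{aligned}
&t\big(\langle C_t,U_t-W^*\rangle+\phi(W_t)-\phi(W^*)\big)+(700G\mu+4L\tau)\|b_t\|^2\\
&\qquad+90G\mu\,\mathbf1^\top(x_t-x_{t-1})+\frac{G\mu}k\|v_{t-1}\|^2.
\end{aligned} \tag{15}$$

*Proof.* Write $a,M,v,U,\omega,z,Q,\Pi$ for the quantities at time $t-1$. Put $v'=v_t'$ and $\omega'=\mu v'v'^\top$. Semidefiniteness gives $|U_{ij}|\le v_iv_j$ and $|(U_t)_{ij}|\le v_i'v_j'$. Obtain $\widetilde U$ by clipping each entry of $U_t$ to $[-v_iv_j,v_iv_j]$. Then, entrywise,

$$|\widetilde U-U|\le\min\{|U_t-U|,2vv^\top\},\qquad |U_t-\widetilde U|\le v'v'^\top-vv^\top. \tag{16}$$

*Local smoothness.* Let $\widetilde M$ lie on the segment from $Y_t$ to $M+t\widetilde U$, and use tildes for quantities at $(a_t,\widetilde M,\omega)$. Since $\mu\ge2pk$, we have $|\widetilde M-M|\le\omega/(2p)$. On $\mathcal E$ we have $z\le2$, and hence

$$\widetilde M+4\omega\ge\tfrac12(M+4\omega)\ge\omega.$$

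The segment is therefore admissible. As $a_t\le2a$, we also have $\widetilde Q\le4Q$. Moreover, $\tilde z\le(1+1/p)\max\{z,1/2\}$ in each entry, so

$$\tilde z^{p-1}\le2e(z^p+2^{-p}),\qquad \tilde z^{p-2}\le4e(z^p+2^{-p}).$$

It follows that $0\le\Lambda_t\le7\Pi$, and $\|C_t\|\le G+7\cdot256G\le2^{11}G$.

Apply Cauchy–Schwarz to each $\langle B_e,\Delta\rangle^2$. This gives, for symmetric $\Delta$,

$$\nabla_M^2\Gamma(a_t,\widetilde M,\omega)[\Delta,\Delta]\le\sum_{\mathcal E}\Big(\frac{\widetilde Q_{ij}}{(\widetilde M+4\omega)_{ij}}+\frac{Gp\,\tilde z_{ij}^{p-2}}{\omega_{ij}}\Big)\Delta_{ij}^2\le11p\sum_{\mathcal E}\frac{\Pi_{ij}\Delta_{ij}^2}{\omega_{ij}}.$$

Put $\Sigma=\sum_{i,j}\Pi_{ij}(\widetilde U-U)_{ij}^2/(v_iv_j)$. Taylor's theorem yields

$$\Gamma(a_t,M+t\widetilde U,\omega)\le\Gamma(a_t,Y_t,\omega)-t\langle\Lambda_t,\widetilde U-U\rangle+\frac{6pk^2}\mu\Sigma. \tag{17}$$

*Removing the clipping.* Move linearly from $(M+t\widetilde U,\omega)$ to $(M_t,\omega')$. By eq. (16), the velocities satisfy $|\dot M|\le\dot\omega/(2p)$, so admissibility is preserved. Since $0\le\Lambda\le3\Pi$ at every admissible point, $\Gamma$ does not increase along this path. With $\xi=v'-v\ge0$, balance gives

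$$t\langle\Lambda_t,U_t-\widetilde U\rangle\le7k(2\xi^\top\Pi v+\xi^\top\Pi\xi)\le64G\mu\big(\|v'\|^2-\|v\|^2\big), \tag{18}$$

where we used $\mu\ge28k$.

*Comparison with the optimum.* Convexity in $M$ gives the first inequality below. The second follows from convexity of $\ell$ and from $W^*\ge0$ on $\mathcal E$:

$$\Gamma(a_t,Y_t,\omega)-t\langle\Lambda_t,W^*-U\rangle\le\Gamma(a_t,M+tW^*,\omega)\le\Gamma(a,M,\omega)+t\ell(W^*).$$

Together with eqs. (17) and (18), this shows that $\Gamma$ increases by at most

$$t\ell(W^*)-t\langle\Lambda_t,U_t-W^*\rangle+\frac{6pk^2}\mu\Sigma+64G\mu\big(\|v'\|^2-\|v\|^2\big).$$

The same comparison for $f$, using $L$-smoothness and $t^2\le2a_t$, gives

$$a_tf(M_t/a_t)-af(M/a)\le tf(W^*)+t\langle\nabla f(Y_t/a_t),U_t-W^*\rangle+L\|U_t-U\|_F^2.$$

If $L>0$, the step is exact and $\|W_t-W_{t-1}\|_F\le2\sqrt\tau\,\|b_t\|$. So the last term is at most $4L\tau\|b_t\|^2$. By convexity, the $\phi$ term of the potential increases by at most $t\phi(W_t)$. Since $v_i^2\ge x_{t-1,i}$, we also have $\|v'\|^2-\|v\|^2\le\mathbf1^\top(x_t-x_{t-1})$.

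*Bounding $\Sigma$.* Let $\epsilon_i=b_{t,i}/v_i$. We claim that

$$|(\widetilde U-U)_{ij}|\le v_iv_j(2\epsilon_i+2\epsilon_j+8\zeta). \tag{19}$$

If $\max\{\epsilon_i,\epsilon_j\}\ge1$, this follows from eq. (16). Otherwise, eq. (14) gives $u_{t-1,i}\le\sqrt2v_i$ and $u_{t,i}\le(\sqrt2+1)v_i$, and likewise for $j$. Entries of $W_t$ are inner products of rows of $W_t^{1/2}$, so

$$|(W_t-W_{t-1})_{ij}|\le v_iv_j\big(\sqrt2(\epsilon_i+\epsilon_j)+\epsilon_i\epsilon_j\big)\le2v_iv_j(\epsilon_i+\epsilon_j).$$

The two errors from eq. (13) add at most $\zeta(2+(\sqrt2+1)^2)v_iv_j\le8\zeta v_iv_j$. This proves eq. (19). Squaring it and using $\Pi v\le256Gv$ gives

$$\Sigma\le256G\big(24\|b_t\|^2+192\zeta^2\|v\|^2\big).$$

By eq. (7), $6pk^2/\mu\le\mu/9$ and $\mu^2\ge2^{20}pk^3\zeta^2$. Hence

$$\frac{6pk^2}\mu\Sigma\le700G\mu\|b_t\|^2+\frac{G\mu}k\|v\|^2.$$

Adding these estimates and the change in $25G\mu\|v\|^2$ proves eq. (15). □

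The next lemma pays for the two middle terms of eq. (15). Define

$$J_t=\sum_{s=1}^t\Big(\|b_s\|^2+\langle y_{s-1}-y_{s-2},\operatorname{diag}W_s\rangle\Big).$$

All terms of this sum are nonnegative.

**Lemma 4.** *If eq. (13) holds through time $t$, then*

$$\sum_{s\le t}s\big(\langle C_s,W_s-W^*\rangle+\phi(W_s)-\phi(W^*)\big)\le K\big(\mathrm{KL}(W^*\|W_0)+\langle y_{t-1},\operatorname{diag}W^*\rangle-J_t\big) \tag{20}$$

*and $\mathbf1^\top x_t\le8R_0+36J_t$.*

*Proof.* Each $W_s$ is positive definite, because the entropy has infinite inward slope at singular matrices. Since $\Theta_{s-1}-K\,\mathrm{KL}(\cdot\|W_0)$ is convex, optimality of $W_{s-1}$ implies

$$\Theta_{s-1}(W_s)\ge\Theta_{s-1}(W_{s-1})+K\,\mathrm{KL}(W_s\|W_{s-1}).$$

Expand the divergence in the two eigenbases and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. This gives $\mathrm{KL}(W_s\|W_{s-1})\ge\|b_s\|^2$. Therefore

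$$\Theta_s(W_s)-\Theta_{s-1}(W_{s-1})\ge s\big(\langle C_s,W_s\rangle+\phi(W_s)\big)+K(J_s-J_{s-1}).$$

Sum over $s$, and use $\Theta_0(W_0)=0$ and $\Theta_t(W_t)\le\Theta_t(W^*)$, to get eq. (20).

Now let $2\le s\le t$ and suppose $x_{s-1,i}>x_{s-2,i}$. By eq. (14),

$$x_{s-1,i}\le2(W_{s-1})_{ii}\le4(W_s)_{ii}+4b_{s,i}^2.$$

Multiply by $1-x_{s-2,i}/x_{s-1,i}$, which is at most both $1$ and $y_{s-1,i}-y_{s-2,i}$. We obtain

$$x_{s-1,i}-x_{s-2,i}\le4(W_s)_{ii}(y_{s-1,i}-y_{s-2,i})+4b_{s,i}^2.$$

This also holds when the coordinate does not increase. Summing gives $\mathbf1^\top x_{t-1}\le R_0+4J_t$. Finally, eq. (14) gives

$$x_{t,i}\le\max\{x_{t-1,i},2(W_t)_{ii}\}\le8x_{t-1,i}+4b_{t,i}^2,$$

and the second claim follows. □

**Lemma 5.** *Let $0\le t\le k$ and put $\Xi_s=\sum_{j\le s}j\langle C_j,U_j-W_j\rangle$. Suppose that eq. (13) holds and $\Xi_s\le KpR$ at every time $s\le t$. Then $(a_t,M_t,v_t)$ is balanced, and its output satisfies*

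$$P(\widehat W)-P^*\le\frac{5KpR}{a_t},\qquad \|v_t\|^2\le2^{13}(1+L\tau/G)pR\le4^p\nu^2. \tag{21}$$

*The call to* Balance *at time $t$ makes $O(p^2(p+\log k))$ passes.*

*Proof.* We have $W^*_{ij}\le R$, $R/\nu^2\le2^p$ and $\theta\le GR$. The initial admissible state therefore satisfies

$$\mathcal V(1,0,\nu\mathbf1)\le2GR+\theta\log(R/\nu^2)+25G\mu R\le26G\mu R.$$

We show by induction that every state visited by Balance at time $t$ satisfies

$$\mathcal V\le5KpR+G\mu\|v\|^2. \tag{22}$$

For $t=0$, this follows from Lemma 2. For $t\ge1$, the induction hypothesis gives $y_{t-1}\le(2p\log2)\mathbf1$. Also $\mathrm{KL}(W^*\|W_0)\le(p\log2+1)R$. The right side of eq. (20) is thus at most $K(3pR-J_t)$.

Sum Lemma 3 over the iterations, apply Lemmas 2 and 4, and recall that $v$ never decreases. This gives

$$\begin{aligned}
\mathcal V\le{}&26G\mu R+K(3pR-J_t)+\Xi_t+(700G\mu+4L\tau)J_t\\
&+90G\mu(7R_0+36J_t)+G\mu\|v\|^2.
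\end{aligned}$$

The coefficient of $J_t$ is $3940G\mu+4L\tau-K\le0$, and $656G\mu R\le KpR$. This proves eq. (22).

Lemma 1 now yields $a_t(P(\widehat W)-P^*)+3G\mu\|v\|^2\le5KpR$. Both terms on the left are nonnegative, so eq. (21) follows from eq. (7). By Lemma 2, Balance terminates at a balanced state. This completes the induction.

It remains to count passes. At the start of the call, $v\le2^p\nu\mathbf1$ and $z\le3$ on $\mathcal E$. Admissibility gives $\langle Q,\omega\rangle\le a_t\theta$, so $Q_{ij}\le a_t\theta/(\mu\nu^2)\le kGN$. Hence $\psi\le N2^p(4kN+3^p+1)$, and $\log\psi\le O(p+\log k)$. The contraction in Lemma 2 gives the count. □

*Proof of Theorem 2.* Here $U_t=W_t$, so the hypotheses of Lemma 5 hold for $t=k$. Substitute $a_k\ge k^2/2$ and $K=2^{13}Gpk+4L\tau$ in eq. (21). □

## V. The Low-Rank Algorithm

An eigendecomposition may be too expensive for large matrices. We now replace it by matrix-vector products. In this section $\tau=\infty$, $\phi=0$ and $f$ is linear. This includes the Hawkes estimator: for $\rho=\infty$ the regularizer is $\operatorname{tr}W$, so we may take $f(W)=\langle C+I,W\rangle$ and keep eq. (6).

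Fix $\delta\in(0,1/2]$, and put $\iota=\log(Nk/\delta)$. Choose an integer $r\ge2^{16}\iota$ and set $\zeta=2^7\sqrt{\iota/r}$.

We use the following approximation result [18, Theorem 4.1]. For $b>0$ and $0<\epsilon\le1/2$, a polynomial of degree $O(\sqrt{\max\{b,\log(1/\epsilon)\}\log(1/\epsilon)})$ approximates $e^{-x}$ within $\epsilon$ on $[0,b]$. Apply it to $e^{s/2}=e^pe^{-(p-s/2)}$ with $\epsilon=e^{-2p}\zeta/(6k)$. This gives a polynomial $\pi$ with

$$|\pi(s)^2-e^s|\le\frac\zeta{2k}\qquad\text{for }-\frac{k^2}\mu-2p\le s\le2p. \tag{23}$$

Its degree is $O(\sqrt{(k^2/\mu+p')p'})$, where $p'=p+\log(k/\zeta)$.

> **Algorithm 2: Low-Rank Balanced Primal Averaging**
>
> **Input:** the input of Algorithm 1; $r$ and $\delta$.
>
> **Output:** the matrix $\widehat W$ of eq. (8).
>
> Run Algorithm 1 with the above $\zeta$. In step 3, draw fresh independent standard Gaussian vectors $g_1,\dots,g_r$ and set
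> $$U_t=\frac{\nu^2}r\sum_{j=1}^r\big(\pi(S_t)g_j\big)\big(\pi(S_t)g_j\big)^\top.$$
> Stop with failure if a coordinate of $v$ exceeds $2^p\nu$.

By Lemma 2 and the first part of Lemma 3, all steps are defined until a failure occurs. The matrix $W_t=\nu^2\exp(S_t)$ is used only in the analysis.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 returns a feasible matrix of rank at most $rk+1$ with*

$$P(\widehat W)-P^*=O\left(GR\Big(\frac{p^2}k+\sqrt{\frac{p^3\iota}{rk}}\Big)\right),$$

*and each call to* Balance *makes $O(p^2(p+\log k))$ passes.*

*Proof.* We first record a concentration bound. Let $g_1,\dots,g_l$ be independent standard Gaussian vectors. Let $\mathsf B_j$ be symmetric, determined by $g_1,\dots,g_{j-1}$, with $\|\mathsf B_j\|_F\le b$. Then, for $0<\epsilon\le1$,

$$\Pr\Big[\max_{l'\le l}\sum_{j\le l'}\big(g_j^\top\mathsf B_jg_j-\operatorname{tr}\mathsf B_j\big)>\epsilon lb\Big]\le e^{-l\epsilon^2/8}. \tag{24}$$

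Indeed, a standard Gaussian scalar $g$ satisfies $\mathbb Ee^{s(g^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. Diagonalize each $\mathsf B_j$, and apply the maximal inequality to the exponential supermartingale with parameter $\epsilon/(4b)$.

The conditional mean of $U_t$ is $W_t'=\nu^2\pi(S_t)^2$. Apply eq. (24) conditionally to each entry, with both signs. Outside an event of probability at most $2N^2ke^{-r\zeta^2/128}\le\delta/2$, every executed iteration satisfies

$$|(U_t-W_t')_{ij}|\le\tfrac\zeta4\sqrt{(W_t')_{ii}(W_t')_{jj}}\qquad\text{for all }i,j. \tag{25}$$

Call an executed iteration *regular* if $\|C_t\|\le2^{11}G$ and $\operatorname{tr}W_t'\le2^{16}pR$. This is decided before its Gaussian vectors are drawn. Use eq. (24) with $\mathsf B=(t\nu^2/r)\pi(S_t)C_t\pi(S_t)$ in regular iterations and $\mathsf B=0$ otherwise. Take

$$l=kr,\qquad b=2^{27}GpRk/r,\qquad \epsilon=\zeta/(32\sqrt k).$$

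Outside an event of probability at most $e^{-2\iota}\le\delta/2$, all partial sums of $t\langle C_t,U_t-W_t'\rangle$ over regular iterations are at most

$$2^{22}\zeta k^{3/2}GpR\le KpR/2. \tag{26}$$

Assume neither exceptional event occurs. We verify the hypotheses of Lemma 5 by induction. They hold at time $0$. Suppose they hold through $t-1$. Then no failure has occurred, and $\|C_s\|\le2^{11}G$ for $s\le t$. By eq. (12),

$$-(k^2/\mu+2p)I\preceq S_t\preceq S_{t-1}+\frac k{2\mu}I.$$

Monotonicity of the trace exponential, with eqs. (14) and (21), gives

$$\operatorname{tr}W_t\le e^{1/56}\operatorname{tr}W_{t-1}\le3\|v_{t-1}\|^2\le\min\{2^{15}pR,\ 3\cdot4^p\nu^2\}.$$

In particular, $S_t\preceq2pI$. Thus eq. (23) applies, and $\|W_t'-W_t\|\le\nu^2\zeta/(2k)$.

It follows that iteration $t$ is regular and that $(W_t')_{ii}\le2u_{t,i}^2$. So eq. (25) implies eq. (13). The accumulated approximation error is

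$$\sum_{s\le t}s\,|\langle C_s,W_s'-W_s\rangle|\le k^2\cdot2^{11}G\cdot\frac{R_0\zeta}{2k}\le KpR/2.$$

With eq. (26), this gives $\Xi_t\le KpR$ and completes the induction.

Lemma 5 now bounds the error by $10KpR/k^2$, which is the stated bound. The rank bound follows from eq. (8) and $M_k=\sum_{t=1}^ktU_t$. □

For the Hawkes estimator, taking $r=\Theta(\iota)$ gives the third row of the table. Taking $r=\Theta(k\iota)$ recovers the rate of Theorem 1. Only the entries on $\mathcal E$ and on the diagonal need to be stored, and a product with $S_t$ costs $O(mnq)$. The latter choice therefore reaches error $\varepsilon(1+\chi)h(X^*)$ in

$$\tilde O\big(mnq\,\varepsilon^{-5/2}+qn_{\rm ev}\,\varepsilon^{-1}\big)$$

operations. For fixed $\varepsilon$, this is nearly linear in the size of the model and the data.

Conditional gradient reaches error $O(1/s)$ at rank $s$ for smooth problems without sign constraints. The next theorem shows that this is impossible for problem (4), so the exponent of $rk$ in Theorem 3 is optimal. The instance has a signed linear term. We do not claim the lower bound for the narrower class of Hawkes likelihoods. The construction uses squared inner products of sign vectors and hypercontractivity, which Fawzi [19] combined to bound nonnegative rank.

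**Theorem 4.** *For every integer $s\ge1$, there is an instance covered by Theorem 3, with $G=2$, $R_0=1/2$, $R_1=1$ and $\log N=O(\log^2(2s))$, in which every feasible $W$ of rank at most $s$ satisfies*

$$P(W)-P^*\ge\frac c{\sqrt s\,\log^2(2s)}.$$

*Here $c>0$ is an absolute constant.*

*Proof.* Let $l\ge4$ be the smallest even integer with $32l^2\sqrt s\le2^{l/2}$, so that $l=O(\log(2s))$. Put $u=l^2\sqrt s$ and $D=\lceil16u\rceil$.

Choose a list $\xi_1,\dots,\xi_N\in\{\pm1\}^D$ such that, at a uniform index, the coordinates are unbiased and $2l$-wise independent. Evaluating the polynomials of degree less than $2l$ over a binary field gives such a list with $N\le(2D)^{2l}$.

Let $\mathsf P$ be the orthogonal projector onto the span of the vectors $(\xi_{i,a}\xi_{i,b})_{i\le N}$ with $a<b$. Then $\mathsf P\mathbf1=0$. Take $\mathcal E=[N]^2$ and

$$P(W)=\langle2I-\mathsf P,W\rangle-\log\operatorname{tr}W=\langle I-\mathsf P,W\rangle+\operatorname{tr}W-\log\operatorname{tr}W.$$

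A minimizer exists, and optimality under scaling gives $\operatorname{tr}W^*\le1$. The matrix with entries $\langle\xi_i,\xi_j\rangle^2/(ND^2)$ is feasible and has trace $1$. It is the sum of $\mathbf1\mathbf1^\top/(ND)$ and a matrix supported on the range of $\mathsf P$. Hence $P^*\le1+1/D$.

Let $W$ be feasible with rank at most $s$, and write $P(W)=1+\varepsilon$. We show that $\varepsilon\ge1/(8u)$, and may assume $\varepsilon\le1/8$. Then

$$\tfrac12\le\operatorname{tr}W\le2,\qquad \frac{\mathbf1^\top W\mathbf1}N\le\langle I-\mathsf P,W\rangle\le\varepsilon.$$

Let $\mathsf T$ be the orthogonal projector onto the range of $\mathsf PW^{1/2}$. Its rank is at most $s$. Since $\mathsf TW^{1/2}=\mathsf PW^{1/2}$, we have $\langle\mathsf T,W\rangle=\langle\mathsf P,W\rangle\ge3/8$.

The quantity $N\mathsf T_{ij}$ is a polynomial of degree two in each of $\xi_i$ and $\xi_j$. For independent uniform $i,j$, its second moment is $\|\mathsf T\|_F^2\le s$. Its moments up to order $l$ agree with those on the full Boolean cube. Bonami's inequality [20, Theorem 9.21] states that $\|g\|_l\le(l-1)^{\deg(g)/2}\|g\|_2$ for a polynomial $g$ on the cube. Thus $\mathbb E|N\mathsf T_{ij}|^l\le u^l$, and

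$$\sum_{i,j:\ |N\mathsf T_{ij}|>2u}\mathsf T_{ij}^2\le\frac{u^l}{(2u)^{l-2}}=4u^22^{-l}.$$

Use Cauchy–Schwarz on these entries and $W\ge0$ on the others. This gives

$$\frac38\le\langle\mathsf T,W\rangle\le2u\,\frac{\mathbf1^\top W\mathbf1}N+2u2^{-l/2}\|W\|_F\le2u\varepsilon+\frac18.$$

Therefore $\varepsilon\ge1/(8u)$, and $P(W)-P^*\ge1/(8u)-1/D\ge1/(16u)$. □

## VI. Conclusions

We have shown that the local low-rank Hawkes estimator can be computed at rate $O(1/k)$, with exactly nonnegative output and polylogarithmic dependence on the numbers of users, items and anchor points. The guarantee needs no penalty, no lower bound on the intensities and no bounded domain. It also covers every penalized surrogate and smooth doubly nonnegative programs. A randomized version runs in nearly linear time at fixed relative accuracy, and its rank is nearly optimal for the general class. Our results are theoretical, and the numerical constants would need tuning in practice. It remains open whether the dependence on $\chi$ can be reduced, and whether the rank lower bound holds for Hawkes likelihoods themselves.
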